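\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\m}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
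\newtheorem{theorem}{Theorem}

\title{The Number of Convex Clusters in a\\ High-Dimensional Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of convex clusters in a distribution is defined as the least number of quasi-concave components that reproduce it in total variation as the dimension $p$ grows. This number is determined, away from two boundary cases, for finite mixtures of well-conditioned log-concave densities. Two components are in conflict if they cross, in the sense that an optimal transport index exceeds one in both directions, or if the distance between their means is of larger order than $p$. The number of convex clusters is shown to be the chromatic number of the conflict graph, and the limiting error with fewer components is found. Every graph arises from a Gaussian mixture. In particular, one component with convex contours can hold many perfectly separated clusters. Then, multiple scaled distributions built from a fixed finite list of univariate shapes are considered. When a positive proportion of the factors are not log-concave, exponentially many convex components are needed, and the exact exponent is given. Proofs are collected in appendices.
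\end{abstract}

\section{Introduction}

In model-based clustering, a $p$-dimensional observation is assumed to have density
\begin{equation}\label{eq:mix}
f(\x)=\sum_{g=1}^G\pi_gf_g(\x),
\end{equation}
with positive mixing proportions $\pi_g$ that sum to one, and each component $f_g$ is read as a cluster \citep[see][]{mcnicholas16}. This reading is safe only if a single component cannot hold several clusters. The concern has grown with the use of flexible components, such as the generalized hyperbolic distribution \citep[GHD;][]{browne15} and the multiple scaled distributions of \cite{forbes14}, which are rotated products of univariate densities.

\cite{tortora19} found that one multiple scaled GHD (MSGHD) can absorb two clusters that cross in the shape of an X. They attributed this to its non-convex contours, proposed a convex version (cMSGHD) as a check on the number of components, and warned that the problem could pass unnoticed in higher dimensions. Their work raises two questions. Do convex contours stop a component from holding several clusters? And how many convex clusters does a non-convex multiple scaled component hold?

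Earlier work mostly concerns the exact shape of a density. \cite{debreu82} characterize additively decomposed quasi-convex functions, and \cite{yu11} proves that the GHD has convex contours. \cite{ray05} study the modes of Gaussian mixtures, \cite{hennig10} discusses when to merge components, and \cite{baryshnikov11} count the unimodal summands of a function. Estimation under log-concavity and weaker constraints is developed by \cite{cule10} and \cite{koenker10}. Closest to our subject, \cite{boedihardjo26} ask when a mixture of two log-concave laws can itself be log-concave. We are not aware of earlier results on the distance from a high-dimensional mixture to the mixtures with a given number of convex components.

Herein, both questions are answered as $p\to\infty$. An optimal transport index, the relative spread, is defined for well-conditioned log-concave components, a class that includes Gaussians and cMSGHDs with bounded shape parameters (Section~\ref{sec:spread}). The main result is that the number of convex clusters in a mixture of such components is a chromatic number (Section~\ref{sec:main}). It excludes only pairs whose index approaches one or whose means are at a distance of order exactly $p$. The answer to the first question is therefore no: below distances of order $p$, convex contours distinguish clusters that cross, but need not distinguish clusters that are far apart. For multiple scaled distributions built from finitely many shapes, the second question is answered by an exact exponential rate (Section~\ref{sec:ms}). Worked examples follow (Section~\ref{sec:ill}).

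\section{Convex Clusters and Relative Spread}\label{sec:spread}

A density $q$ on $\R^p$ is quasi-concave, or has convex contours, if $\{q\ge t\}$ is convex for all $t$. Let $\cQ_k$ be the set of mixtures of at most $k$ quasi-concave densities, and let $\cL_k\subset\cQ_k$ be the corresponding set for log-concave densities. The overlap of two densities and their total variation distance are
$$\ov(f,q)=\int\min(f,q)\qquad\text{and}\qquad d(f,q)=1-\ov(f,q).$$
Write $d(f,\cQ_k)=\inf_{q\in\cQ_k}d(f,q)$. In limit statements, all densities depend on $p$ and $p\to\infty$.

\begin{definition}
The number of convex clusters in $f$ is the least $k$ such that $d(f,\cQ_k)\to0$.
\end{definition}

Total variation is used because it bounds what data can show: the laws of samples of size $n$ from $f$ and $q$ are within distance $n\,d(f,q)$.

\begin{definition}
Let $L\ge1$. A density $f=e^{-\psi}$ on $\R^p$ is $L$-regular if $\psi$ is twice continuously differentiable, $\mathbf{0}\preceq\nabla^2\psi\preceq L\I$, and the covariance matrix of $f$ is at most $L\I$.
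\end{definition}

This is the meaning of ``well-conditioned log-concave''. A Gaussian is $L$-regular when the eigenvalues of its covariance matrix lie in $[1/L,L]$. An MSGHD has density $\prod_js_j([\Gam'\x]_j)$, where $\Gam$ is orthogonal and $s_j$ is the density of $\mu_j+W_j\alpha_j+\sqrt{W_j\Phi_j}Z$. Here $Z$ is standard Gaussian, and $W_j>0$ is independent of $Z$ with density proportional to $w^{\lambda_j-1}\exp\{-\omega_j(w+1/w)/2\}$. The factor $s_j$ is log-concave if and only if $\lambda_j\ge1$ \citep[Corollary~1]{yu11}. Differentiation under the integral gives $-(\log s_j)''(x)\le\Phi_j^{-1}\E[1/W_j\mid x]$, and the right side is largest at $x=\mu_j$. Hence cMSGHDs, for which every $\lambda_j>1$, are $L$-regular with $L$ independent of $p$ whenever the $(\Phi_j,\alpha_j,\omega_j,\lambda_j)$ stay in a compact subset of $(0,\infty)\times\R\times(0,\infty)\times[1,\infty)$.

For a regular density $f_g=e^{-\psi_g}$, let $\X_g\sim f_g$. Its mean, entropy, and score are denoted by
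$$\m_g=\E\X_g,\qquad H_g=H(f_g)=\E\psi_g(\X_g),\qquad \U_g=\nabla\psi_g(\X_g).$$
Integration by parts gives
\begin{equation}\label{eq:score}
\E\U_g=\mathbf{0},\qquad \E[\U_g'\X_g]=p,\qquad \E[\U_g\U_g']=\E\nabla^2\psi_g(\X_g)\preceq L\I.
\end{equation}

\begin{definition}
The spread of $f_h$ relative to $f_g$ is
$$\rho(f_h\mid f_g)=\frac1p\sup\E[\U_g'\X_h],$$
where the supremum is over all couplings of $\U_g$ and $\X_h$. The crossing index of the pair is $\rho_{gh}=\min\{\rho(f_h\mid f_g),\rho(f_g\mid f_h)\}$.
\end{definition}

The relative spread is unchanged if the two densities are translated separately, or if the same invertible linear map is applied to both. For Gaussians, the formula of \cite{dowson82} gives
\begin{equation}\label{eq:gauss}
\rho(f_h\mid f_g)=\frac1p\tr\Big\{\big(\Sig_g^{-1/2}\Sig_h\Sig_g^{-1/2}\big)^{1/2}\Big\},
\end{equation}
which is an average ratio of standard deviations. In general, $\rho_{gh}>1$ says that each cluster looks wider than the other from the other's point of view, as the two arms of an X do.

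\section{Mixtures of Log-Concave Components}\label{sec:main}

The first result shows that components that do not cross can be merged. Only pairs need to be checked, and one construction serves for all mixing proportions.

\begin{theorem}\label{thm:merge}
Let $f_1,\ldots,f_G$ be $L$-regular densities on $\R^p$, $p\ge2$. Let $0<\delta<1$ and $D>0$, and suppose that $\rho_{gh}\le1-\delta$ and $|\m_g-\m_h|\le D$ for all $g\ne h$. Then there are log-concave densities $\tilde f_1,\ldots,\tilde f_G$, every mixture of which is quasi-concave, such that
\begin{equation}\label{eq:bound}
\max_g d(f_g,\tilde f_g)\le CG\left\{p\exp\left(-c\delta\sqrt{\frac{p}{\log p}}\right)+\exp\left(-\frac{c\delta^3p^2}{D^2}\right)\right\},
\end{equation}
where $C,c>0$ depend only on $L$.
\end{theorem}

The second result shows that both thresholds, one for the index and order $p$ for the distance, are sharp. Beyond either of them, no convex component captures even a small fixed fraction of both clusters.

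\begin{theorem}\label{thm:conflict}
Let $f_1$ and $f_2$ be $L$-regular, with $L$ fixed. If $\liminf\rho_{12}>1$ or $|\m_1-\m_2|/p\to\infty$, then
$$\sup_{q\in\cQ_1}\min\{\ov(f_1,q),\ov(f_2,q)\}\to0.$$
\end{theorem}

These are proved in Appendices~\ref{app:merge} and~\ref{app:conflict}. The geometry is as follows. The convex hull of a large cluster and a smaller one contains a bridge between them. The bridge has negligible mass if the smaller cluster lies behind the tangent plane at almost every typical point of the larger one. By concentration of measure, this condition on all pairs of typical points reduces to a condition on the worst coupling, which is $\rho<1$. A shift by $\vv$ alters the relevant inner product by $\U_g'\vv$, which is of order $|\vv|$, whereas the available margin is of order $p$.

\begin{definition}
Components $g\neq h$ are compatible if $\limsup\rho_{gh}<1$ and $|\m_g-\m_h|/p\to0$. They are in conflict if $\liminf\rho_{gh}>1$ or $|\m_g-\m_h|/p\to\infty$. The conflict graph has vertices $1,\ldots,G$ and an edge for each pair in conflict.
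\end{definition}

A set of vertices is $k$-colourable if it is a union of $k$ sets, none of which contains an edge.

\begin{theorem}\label{thm:count}
Let $f$ be the mixture \eqref{eq:mix} of $L$-regular densities, with $G$, $L$, and $\pi_1,\ldots,\pi_G$ fixed. Suppose that every pair of components is either compatible or in conflict. Then, for each fixed $k$,
\begin{align}
d(f,\cQ_k)&\to1-\max\Big\{\sum_{g\in J}\pi_g: J\text{ is $k$-colourable}\Big\},\label{eq:Q}\\
d(f,\cL_k)&\to1-\max\Big\{\sum_{g\in J}\pi_g: |J|\le k\Big\}.\label{eq:L}
\end{align}
In particular, the number of convex clusters in $f$ is the chromatic number of the conflict graph, whereas $G$ log-concave components are needed.
\end{theorem}

\begin{proof}
Let $J$ be non-empty and $k$-colourable, and put $\pi(J)=\sum_{g\in J}\pi_g$. Apply Theorem~\ref{thm:merge} to each colour class. Then $q=\sum_{g\in J}\pi_g\tilde f_g/\pi(J)$ is in $\cQ_k$, and $\ov(f,q)\ge\pi(J)-o(1)$.

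Conversely, fix $\beta>0$ and let $q\in\cQ_k$ have components $q_1,\ldots,q_k$. Put $J_i=\{g:\ov(f_g,q_i)\ge\beta\}$ and $J=\bigcup_iJ_i$. By Theorem~\ref{thm:conflict}, no $J_i$ contains an edge once $p$ is large, uniformly in $q$. Because
$$\min(f,q)\le\sum_{g\in J}\pi_gf_g+\sum_{g\notin J}\sum_{i=1}^k\min(f_g,q_i),$$
we have $\ov(f,q)\le\pi(J)+Gk\beta$. Letting $\beta\to0$ proves \eqref{eq:Q}.

For \eqref{eq:L}, it remains to show that $|J_i|\le1$ for large $p$ when $q_i$ is log-concave. Let $g\in J_i$. The measure with density $\min(f_g,q_i)$ has mass at least $\beta$. It gives mass at most $\beta/8$ to each of the four sets
$$\{q_i>8f_g/\beta\},\quad\{f_g>8q_i/\beta\},\quad\big\{|\log r+H(r)|>\sqrt{8p/\beta}\big\}\quad(r=f_g,q_i),$$
the last two by Chebyshev's inequality and fact (F4) of Appendix~\ref{app:back}. Evaluating at a point outside these sets gives $|H(q_i)-H_g|=O(\sqrt p)$. By Lemma~\ref{lem:entropy}, the entropies of compatible components differ by at least a positive multiple of $p$. Hence $J_i$ contains neither a compatible pair nor an edge.
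\end{proof}

\section{Multiple Scaled Distributions}\label{sec:ms}

We now turn to a single multiple scaled component whose factors need not be log-concave. Let $\KL$ denote the Kullback--Leibler divergence.

\begin{definition}
The splitting rate of a density $s$ on $\R$ is $\cI(s)=\inf\E\KL(\Lambda\,\|\,s)$, where the infimum is over random log-concave densities $\Lambda$ with $\E\Lambda=s$, and $\inf\emptyset=\infty$.
\end{definition}

Equivalently, $\cI(s)$ is the least mutual information between $X\sim s$ and a latent variable given which $X$ is log-concave.

\begin{theorem}\label{thm:split}
Fix densities $s_1,\ldots,s_r$ on $\R$ with $\int s_i|\log s_i|<\infty$. Let $f(\x)=\prod_{j=1}^pf_{(j)}([\Gam'\x]_j)$, where $\Gam$ is orthogonal and each $f_{(j)}$ is one of the $s_i$ up to location and scale. Suppose that the proportion of factors of type $i$ tends to $a_i>0$, and put $\cI=\sum_ia_i\cI(s_i)$. Let $k$ depend on $p$.
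\begin{enumerate}
\item[(i)] If $\limsup p^{-1}\log k<\cI$, then $d(f,\cQ_k)\to1$.
\item[(ii)] If $\liminf p^{-1}\log k>\cI$, then $d(f,\cL_k)\to0$, and so $d(f,\cQ_k)\to0$.
\end{enumerate}
Moreover, $\cI=0$ if and only if every $s_i$ has a log-concave version.
\end{theorem}

The proof is in Appendix~\ref{app:split}. For a generalized hyperbolic factor $s$, conditioning on its weight $W$ leaves a Gaussian, so
\begin{equation}\label{eq:upper}
\cI(s)\le H(s)-\tfrac12\E\log(2\pi e\Phi W)<\infty.
\end{equation}
An MSGHD of the kind in Theorem~\ref{thm:split}, with $\lambda_j<1$ on a positive proportion of its axes, therefore needs $\exp\{p\cI+o(p)\}$ convex components, where $0<\cI<\infty$. The exponent is the same for every fixed error in $(0,1)$.

\section{Illustrations}\label{sec:ill}

\subsection{Separated Clusters}

Let $f$ be a mixture of $\text{N}(\mathbf{0},\I)$ and $\text{N}(100\cdot\mathbf{1},4\I)$, where $\mathbf{1}$ is a vector of ones. Every coordinate shows two widely separated groups. However, $\rho_{12}=1/2$ and the means are $100\sqrt p$ apart, so Theorem~\ref{thm:merge} gives $d(f,\cQ_1)\le C\exp(-c\sqrt{p/\log p})$. Consequently, any level-$\alpha$ test of the hypothesis of convex contours, based on $n$ independent observations, has power at most
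$$\alpha+Cn\exp\big(-c\sqrt{p/\log p}\big)$$
against $f$.

The number of hidden clusters can also grow. Take $G=\lfloor p^{1/4}\rfloor$ and $f_g=\text{N}(\m_g,(1+g/G)^2\I)$, with the means at mutual distance $p^{0.6}$. These clusters have radii of order $\sqrt p$, so they are small relative to the gaps between them. Theorem~\ref{thm:merge}, with $L=4$ and $\delta=1/(2G)$, shows that any mixture of them is one convex cluster.

\subsection{Crossing Clusters}

The following is a high-dimensional Gaussian version of the X-shaped example of \cite{tortora19}. Let $p$ be even and $0<r<1$. Under $f_1$, the coordinates form independent standard Gaussian pairs with correlation $r$. Under $f_2$, the correlation is $-r$ and all coordinates are multiplied by $a\in(0,1]$. By \eqref{eq:gauss},
$$\rho_{12}=\frac a2\left(\sqrt{\frac{1+r}{1-r}}+\sqrt{\frac{1-r}{1+r}}\right)=\frac{a}{\sqrt{1-r^2}}.$$
For $r=0.8$, there are two convex clusters if $a>0.6$ and one if $a<0.6$. The same holds after any shift of length $o(p)$. The covariance ellipsoids are nested only when $a\le1/3$, so nesting is not the criterion.

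\subsection{Arbitrary Conflict Graphs}

Every graph on $\{1,\ldots,G\}$ is the conflict graph of a Gaussian mixture. For $g\ne h$, put $e_{gh}=1$ on edges and $e_{gh}=-1$ otherwise, and put $e_{gg}=0$. For small $\kappa\in(0,1)$, the matrix with entries $2\min(g,h)-\kappa e_{gh}$ is positive definite. Let $(Z_1,\ldots,Z_G)$ be centred Gaussian with this covariance matrix, and let $\tau_g=\exp(g+Z_g)$. For $h<g$,
$$\E[\tau_h/\tau_g]=\exp(\kappa e_{gh})\qquad\text{and}\qquad\E[\tau_g/\tau_h]>1.$$
By the law of large numbers, there is a finite sample of vectors $(\tau_1,\ldots,\tau_G)$ whose average ratios lie strictly on the same sides of one. Repeat this sample periodically along the $p$ coordinates, and use its $g$th entries as the standard deviations of a centred Gaussian $f_g$ with independent coordinates. By \eqref{eq:gauss}, edges are in conflict and all other pairs are compatible. Thus, the chromatic number in Theorem~\ref{thm:count} cannot be replaced by a simpler count, such as the largest number of mutually crossing components.

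\subsection{Heavy-Tailed Factors}

Let $X\sim s$, with $\E|\log s(X)|$ and $\E|\log|X||$ finite, and let $\gamma$ be Euler's constant. Then
\begin{equation}\label{eq:lower}
\cI(s)\ge H(s)-\E\log|X|-1-\gamma-\log2,
\end{equation}
with equality for scale mixtures of the centred Laplace density.

To see this, let $Y>0$ have a log-concave density. Its cumulative hazard function $A$ is convex with $A(0)=0$, so its density is $A'(y)e^{-A(y)}\ge A(y)e^{-A(y)}/y$. Because $A(Y)$ is standard exponential, the entropy of $Y$ is at most $\E\log Y+1+\gamma$. Conditioning on the sign shows that any log-concave $Y$ on $\R$ has entropy at most $\E\log|Y|+1+\gamma+\log2$, with equality for centred Laplace densities. Now use $\E\KL(\Lambda\,\|\,s)=H(s)-\E H(\Lambda)$.

For example, the Laplace scale mixture $s(x)=(1+|x|)^{-2}/2$ has $\cI(s)=1-\gamma$. For the Cauchy density, \eqref{eq:lower} and the argument for \eqref{eq:upper}, with $1/W\sim\chi^2_1$, give $0.260<\cI(s)<0.477$. For large $p$, a multiple scaled $t$-distribution with one degree of freedom on each axis needs between $1.29^p$ and $1.62^p$ convex components. Its single scaled analogue needs one.

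\section{Discussion}

The number of convex clusters can differ from the number of components in either direction. Well-conditioned log-concave components collapse to the colour classes of their conflict graph, while a multiple scaled component with heavy-tailed factors splits into exponentially many pieces. Formula \eqref{eq:gauss} suggests a common reason. Given its weight, a GHD is Gaussian, and two such Gaussians have proportional covariance matrices and never cross. Two Gaussians drawn from an MSGHD with identically distributed weights have relative spread tending to $\E[W^{1/2}]\,\E[W^{-1/2}]>1$ in both directions.

These results support the use of the cMSGHD as a check on the number of components, but change the reason for it. The cMSGHD is log-concave, and \eqref{eq:L} shows that log-concavity keeps the clusters of Theorem~\ref{thm:count} apart. By \eqref{eq:Q}, convex contours alone do not.

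Theorem~\ref{thm:count} does not decide pairs with $\rho_{gh}\to1$, or non-crossing pairs at a distance of order exactly $p$. It also does not cover non-smooth components, such as uniform densities on polytopes. Finally, the constants in \eqref{eq:bound} have not been computed, and it would be useful to know the dimension at which merging becomes visible in practice.

\appendix

\section{Background}\label{app:back}

The Legendre transform is $\varphi^*(\uu)=\sup_\x\{\uu'\x-\varphi(\x)\}$, and the support function of a set $B$ is $S_B(\uu)=\sup_{\y\in B}\uu'\y$. A convex function is $M$-smooth if it has an $M$-Lipschitz gradient. For proper, lower semicontinuous, convex $\varphi$, this is equivalent to convexity of $\varphi^*-|\cdot|^2/(2M)$ \citep[Proposition~12.60]{rockafellar98}. We use the following published results.

\begin{enumerate}
\item[(F1)] Let $\X$ be log-concave on $\R^p$, $p\ge2$, with covariance matrix at most $L\I$. Then $\Var u(\X)\le CL\log p\;\E|\nabla u(\X)|^2$ for locally Lipschitz $u$ \citep{klartag23}. Consequently, $\Pr(|u(\X)-\E u(\X)|>t)\le C\exp(-ct/\sqrt{L\log p})$ for $1$-Lipschitz $u$ \citep{gromov83}. The constants are universal.
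\item[(F2)] Let $e^{-\psi}$ be a density, with $\psi$ finite and convex, and let $\U$ be its score. For every proper convex $\varphi$,
$$\log\int e^{-\varphi}\le\E[\varphi^*(\U)-\psi^*(\U)]$$
\citep[Theorem~8]{cordero15}.
\item[(F3)] If $\U$ and $\Y$ have finite second moments, then the supremum of $\E[\U'\Y]$ over couplings equals $\E\varphi^*(\U)+\E\varphi(\Y)$ for some proper convex $\varphi$. If both lie in the centred ball of radius $R$, it equals $\E a(\U)+\E b(\Y)$ for some convex $R$-Lipschitz functions with $a(\uu)+b(\y)\ge\uu'\y$ on that ball \citep[Chapter~2]{villani03}.
\item[(F4)] If $\X$ has a log-concave density $q$ on $\R^p$, then $\Var\log q(\X)\le p$ \citep[see][]{fradelizi16}.
\item[(F5)] Marginals of log-concave densities are log-concave \citep{prekopa73}. The log-concave laws on $\R$, together with the point masses, form a weakly closed set \citep{borell74}.
\end{enumerate}

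Because $\psi_g^*(\U_g)=\U_g'\X_g-\psi_g(\X_g)$, it follows from \eqref{eq:score} that
\begin{equation}\label{eq:dualmean}
\E\psi_g^*(\U_g)=p-H_g.
\end{equation}
The first lemma is a known variational property of the law of the score \citep[see][]{santambrogio16}.

\begin{lemma}\label{lem:entropy}
For regular densities, $H_h-H_g\le p\{\rho(f_h\mid f_g)-1\}$.
\end{lemma}
\begin{proof}
Take $\varphi$ from (F3) for $\U_g$ and $\X_h$. Jensen's inequality, (F2), and \eqref{eq:dualmean} give
$$H_h\le\E\varphi(\X_h)+\log\int e^{-\varphi}\le\E\varphi(\X_h)+\E\varphi^*(\U_g)-p+H_g,$$
and the two expectations sum to $p\rho(f_h\mid f_g)$.
\end{proof}

In Appendices~\ref{app:back}--\ref{app:conflict}, $C$ and $c$ are positive constants that depend only on $L$ and may change from line to line. Put $R=2\sqrt{Lp}$, and let $\Pi$ be the nearest-point projection onto the centred ball of radius $R$. For $0<\varepsilon\le1$, let $\eta$ denote a quantity of the form $C\exp(-c\varepsilon\sqrt{p/\log p})$.

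\begin{lemma}\label{lem:conc}
Let $\X$ have a centred $L$-regular density $e^{-\psi}$. Then $\Pr(|\X|>R)\le\eta$. If $u$ is locally Lipschitz with $|\nabla u(\x)|\le C(\sqrt p+|\x|)$, then $Z=u(\X)$ satisfies
$$\Pr(|Z-\E Z|>\varepsilon p)\le\eta\qquad\text{and}\qquad\E(Z-\E Z-\varepsilon p)_+\le p\eta.$$
The gradient condition holds for $\psi$, $|\nabla\psi|^2$, $\psi^*\circ\nabla\psi$, and $S_B\circ\nabla\psi$, where $B$ is any non-empty subset of the ball of radius $R$.
\end{lemma}
\begin{proof}
Because $\E|\X|\le R/2$, (F1) gives the first claim and $\E(|\X|-R)_+^2\le\Var|\X|\le C\log p$. The function $\bar u=u\circ\Pi$ is $C\sqrt p$-Lipschitz, and $|u-\bar u|\le C(\sqrt p+|\x|)(|\x|-R)_+$. By the Cauchy--Schwarz inequality, $|\E u(\X)-\E\bar u(\X)|\le C\sqrt{p\log p}$. If this bound is at most $\varepsilon p/2$, the tail estimate follows from (F1) applied to $\bar u$. Otherwise, $\varepsilon\sqrt{p/\log p}$ is bounded and the estimate is trivial. Also $\Var Z\le Cp\log p$ by (F1), so the expectation is at most $(C\eta p\log p)^{1/2}$, which has the required form.

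Finally, $|\nabla\psi(\x)|=|\E[\nabla\psi(\x)-\nabla\psi(\X)]|\le L(|\x|+\sqrt{Lp})$. The other three functions have gradients bounded by $2L|\nabla\psi(\x)|$, $L|\x|$, and $LR$, respectively.
\end{proof}

\section{Merging Compatible Components}\label{app:merge}

The first step replaces the supremum over couplings by a supremum over a convex set of high probability. Optimal transport is also used to study convex combinations of typical vectors, for a different purpose, by \cite{johnston25}.

\begin{lemma}\label{lem:set}
Let $f_g$ and $f_h$ be centred and $L$-regular, and suppose that $\varepsilon\sqrt{p/\log p}$ exceeds a sufficiently large constant. There is a non-empty compact convex subset $B$ of the ball of radius $R$ with
$$\Pr(\X_h\notin B)\le\eta\qquad\text{and}\qquad\E S_B(\U_g)\le p\{\rho(f_h\mid f_g)+\varepsilon\}.$$
\end{lemma}
\begin{proof}
The variable $|\U_g|$ is an $L$-Lipschitz function of $\X_g$, with mean at most $R/2$ by \eqref{eq:score}. Hence $\E|\U_g-\Pi\U_g|^2\le C\log p$, and the same bound holds for $\X_h$. Every coupling of $\Pi\U_g$ and $\Pi\X_h$ extends to a coupling of $\U_g$ and $\X_h$. By the Cauchy--Schwarz inequality, the functions $a$ and $b$ in (F3) for the projected vectors therefore satisfy
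$$\E a(\Pi\U_g)+\E b(\Pi\X_h)\le p\rho(f_h\mid f_g)+C\sqrt{p\log p}.$$
Let $B=\{\y:|\y|\le R,\ b(\y)\le\E b(\Pi\X_h)+\varepsilon p/2\}$. Lemma~\ref{lem:conc} gives $\Pr(\X_h\notin B)\le\eta$. For every $\uu$,
$$S_B(\uu)\le a(\Pi\uu)+\E b(\Pi\X_h)+\varepsilon p/2+R|\uu-\Pi\uu|.$$
Setting $\uu=\U_g$ and taking expectations completes the proof.
\end{proof}

The next lemma bounds the cost of stretching a log-concave function towards a distant mean.

\begin{lemma}\label{lem:stretch}
Let $\varphi$ be convex and $M$-smooth, with $\int e^{-\varphi}<\infty$. For $\vv\ne\mathbf{0}$ and $b>0$, put
$$\tilde\varphi(\x)=\inf_{t\ge0}\{\varphi(\x-t\vv)+tb\}\qquad\text{and}\qquad z=\frac{b}{|\vv|\sqrt M}.$$
Then $\tilde\varphi$ is convex and $M$-smooth, $\tilde\varphi\le\varphi$, $\tilde\varphi(\x+\vv)\le\varphi(\x)+b$, and
$$\int e^{-\tilde\varphi}\le\big(1+z^{-1}e^{-z^2/2}\big)\int e^{-\varphi}.$$
\end{lemma}
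\begin{proof}
Integrability implies that $\varphi$ tends to infinity with $|\x|$, so $\tilde\varphi$ is finite and convex. Its Legendre transform equals $\varphi^*$ on the half-space $\{\uu'\vv\le b\}$ and is infinite elsewhere. This gives smoothness. The pointwise bounds follow from $t=0$ and $t=1$.

Restrict to a line parallel to $\vv$, parameterized by arc length $r$ in the direction of $\vv$, and put $a=b/|\vv|$. If $\varphi'<a$ on the line, then $\tilde\varphi=\varphi$ there. Otherwise, $\varphi'(r_0)=a$ for some $r_0$. Then $\tilde\varphi=\varphi$ for $r\le r_0$ and $\tilde\varphi(r)=\varphi(r_0)+a(r-r_0)$ for $r\ge r_0$. The integral along the line increases by at most $e^{-\varphi(r_0)}/a$. By smoothness, its original value is at least
$$e^{-\varphi(r_0)}\int_\R e^{-ar-Mr^2/2}\,dr=e^{-\varphi(r_0)}\sqrt{2\pi/M}\,e^{z^2/2}.$$
Compare these two quantities and integrate over the lines.
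\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
We may assume that the right side of \eqref{eq:bound} is less than one. By taking its constant $C$ large, we may then assume that $\delta\sqrt{p/\log p}$ and $\delta^3p^2/D^2$ are large and that the errors below are small. Label the components so that $H_1\le\cdots\le H_G$. For $h<g$, Lemma~\ref{lem:entropy} gives $\rho(f_g\mid f_h)\ge1$, and hence $\rho(f_h\mid f_g)\le1-\delta$. Put $\varepsilon=\delta/5$. In this proof, $\psi_g$ denotes the potential of the centred density $f_g(\cdot+\m_g)$.

\emph{Step 1: enlarging a centred component.} For $h<g$, let $B_{hg}$ be the set given by Lemma~\ref{lem:set} for the centred densities. Define
$$\chi_{hg}(\uu)=S_{B_{hg}}(\uu)+\frac{\varepsilon|\uu|^2}{2L}-H_g+2\varepsilon p,\qquad
\varphi_g=\big(\max\{\psi_g^*,\chi_{1g},\ldots,\chi_{g-1,g}\}\big)^*.$$
Each function in the maximum is lower semicontinuous and remains convex after subtraction of $\varepsilon|\uu|^2/(2L)$. Hence $\varphi_g$ is $(L/\varepsilon)$-smooth and $\varphi_g^*$ equals the maximum. Moreover,
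\begin{equation}\label{eq:low}
\varphi_g\le\psi_g,\qquad\text{and}\qquad\varphi_g\le\chi_{hg}^*\le H_g-2\varepsilon p\ \text{ on }B_{hg}.
\end{equation}
Let $Z_h=\chi_{hg}(\U_g)-\psi_g^*(\U_g)$. By Lemma~\ref{lem:set}, \eqref{eq:score}, and \eqref{eq:dualmean},
$$\E Z_h\le p(1-\delta+\varepsilon)+\varepsilon p/2+2\varepsilon p-p\le-\varepsilon p.$$
Lemma~\ref{lem:conc} gives $\E(Z_h)_+\le p\eta$. By (F2),
$$\log\int e^{-\varphi_g}\le\sum_{h<g}\E(Z_h)_+\le Gp\eta.$$

\emph{Step 2: restoring the means.} Starting from $\varphi_g$, apply Lemma~\ref{lem:stretch} successively for $h=1,\ldots,g-1$, with $\vv=\m_h-\m_g$, $b=\varepsilon p$, and $M=L/\varepsilon$. Skip any zero vector. Each time, $z^2\ge\varepsilon^3p^2/(LD^2)\ge1$. Call the result $\hat\varphi_g$, and put
$$F_g(\x)=\exp\{-\hat\varphi_g(\x-\m_g)\},\qquad t_g=\exp(-H_g+\varepsilon p).$$
Then $F_g$ is log-concave and, by \eqref{eq:low},
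\begin{equation}\label{eq:F}
F_g\ge f_g,\qquad F_g\ge t_g\ \text{ on }\m_h+B_{hg}\quad(h<g),\qquad\int F_g\le1+\theta,
\end{equation}
where $\theta=CG\{p\eta+\exp(-c\delta^3p^2/D^2)\}$.

\emph{Step 3: nesting.} The sets $K_g=\bigcap_{l>g}\{F_l\ge t_l\}$, $1\le g\le G$, are convex and increase to $K_G=\R^p$. Put $K_0=\emptyset$ and
$$u_g=\min(F_g,t_g)\,1_{K_g}.$$
This function is log-concave, is at most $t_g$, vanishes outside $K_g$, and equals $t_g$ on $K_{g-1}$. It is at least $f_g$ on $K_g\cap\{f_g\le t_g\}$. By \eqref{eq:F} and Lemmas~\ref{lem:conc} and~\ref{lem:set}, that set has $f_g$-probability at least $1-G\eta$. Hence $\int|u_g-f_g|\le\theta+2G\eta$, and $\tilde f_g=u_g/\int u_g$ satisfies \eqref{eq:bound}.

It remains to show that $q=\sum_ga_gu_g$ is quasi-concave for any $a_g\ge0$. Put $b_g=\sum_{l>g}a_lt_l$, so that $b_G=0$ and $0\le q\le b_0$. We claim that
$$\{q\ge t\}=\{a_gu_g\ge t-b_g\}\qquad\text{for }b_g<t\le b_{g-1}.$$
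If $a_gu_g(\x)\ge t-b_g>0$, then $\x\in K_g$. All later summands take their maximal values, so $q(\x)\ge t$. If $a_gu_g(\x)<t-b_g\le a_gt_g$, then $\x\notin K_{g-1}$. All earlier summands vanish, so $q(\x)<t$. The claim follows, and the set on its right side is convex.
\end{proof}

\section{Components in Conflict}\label{app:conflict}

Fact (F2) bounds the growth of volume from above. For crossing clusters, a matching lower bound is needed, and it must apply to sets that hold only a small part of each cluster.

\begin{lemma}\label{lem:vol}
Fix $L$ and $\delta,\beta>0$. There is a constant $t=t(L,\delta)>0$ with the following property. Let $f_1$ and $f_2$ be centred and $L$-regular, let $A$ be closed, and let $B$ be a compact subset of the ball of radius $R$. If $\Pr(\X_1\in A)\ge\beta$ and $\Pr(\X_2\in B)\ge\beta$, then
$$\log\vol(A+tB)\ge H_1+tp\{\rho(f_2\mid f_1)-\delta/2\}-o(p).$$
\end{lemma}
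\begin{proof}
Write $\X,\U,\psi,\rho$ for $\X_1,\U_1,\psi_1,\rho(f_2\mid f_1)$. The distance $r(\X_2)$ from $\X_2$ to $B$ vanishes with probability at least $\beta$ and has variance at most $C\log p$. Hence $\E r(\X_2)^2\le C\beta^{-1}\log p$. Under any coupling, $\U'\X_2\le S_B(\U)+|\U|r(\X_2)$. Thus $\E S_B(\U)\ge p\rho-o(p)$, and Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:SB}
S_B(\U)\ge p\rho-o_P(p).
\end{equation}

Put $\sigma=\delta/(32L^{3/2})$ and $t=\delta\sigma^2/(8L)$. Let $\V=\X+\sigma\bxi$, where $\bxi$ is standard Gaussian and independent of $\X$. Choose measurably a point $\y(\vv)\in B$ that maximizes $\nabla\psi(\vv)'\y$, and put $\Y=\y(\V)$. Let $\phi$ be the density of $\sigma\bxi$. Because $A+t\y(\vv)\subset A+tB$ for every $\vv$,
\begin{align}
\vol(A+tB)&=\int\!\!\int_{A+tB}\phi(\vv-\z)\,d\z\,d\vv\ \ge\ \int\!\!\int_A\phi\{\vv-\x-t\y(\vv)\}\,d\x\,d\vv\nonumber\\
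&=\E\left[1_A(\X)\exp\left\{\psi(\X)+\frac{t\,\bxi'\Y}{\sigma}-\frac{t^2|\Y|^2}{2\sigma^2}\right\}\right].\label{eq:change}
\end{align}

We bound the three terms in the exponent. The first is $H_1+o_P(p)$ by (F4). The last is at least $-2Lt^2p/\sigma^2=-tp\delta/4$. For the middle term, note that the density of $\X$ given $\V=\vv$ is proportional to $\exp\{-\psi(\x)-|\x-\vv|^2/(2\sigma^2)\}$. Its score is $\U-\bxi/\sigma$. As in \eqref{eq:score}, the conditional second moment matrix of this score is at most $(L+\sigma^{-2})\I$. Because $\Y$ is a function of $\V$,
$$\E\{(\U-\bxi/\sigma)'\Y\}^2\le(L+\sigma^{-2})R^2=O(p).$$
Also $|\nabla\psi(\V)-\U|\le L\sigma|\bxi|$, so $\U'\Y\ge S_B(\U)-2RL\sigma|\bxi|$. With probability tending to one, $|\bxi|\le2\sqrt p$ and the subtracted term is at most $\delta p/4$. Together with \eqref{eq:SB}, these estimates give
$$\bxi'\Y/\sigma\ge p(\rho-\delta/4)-o_P(p).$$
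The exponent in \eqref{eq:change} is therefore at least $H_1+tp(\rho-\delta/2)-o_P(p)$. The result follows because $\Pr(\X\in A)\ge\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conflict}]
Suppose that, along a subsequence, there are quasi-concave densities $q$ with $\ov(f_g,q)\ge4\beta$ for $g=1,2$, where $\beta>0$ is fixed.

\emph{Crossing components.} Suppose that $\rho_{12}\ge1+\delta$ for a fixed $\delta>0$, and label the components so that $H_1\ge H_2$. The overlap bound implies that $q(\X_g)\ge\beta f_g(\X_g)$ with probability at least $3\beta$. Let $K$ be the closure of the convex set $\{q\ge\beta\exp(-H_1-p^{2/3})\}$. By (F4), $\Pr(\X_g\in K)\ge2\beta$ for $g=1,2$ and large $p$. Because $\int q=1$, we have $\log\vol K\le H_1+o(p)$.

Let $A=K-\m_1$, and let $B$ be the intersection of $K-\m_2$ with the ball of radius $R$. Lemma~\ref{lem:vol}, applied to the centred densities, gives
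$$\log\vol(A+tB)\ge H_1+tp(1+\delta/2)-o(p).$$
By convexity, $A+tB$ lies in a translate of $(1+t)K$, whose log-volume is at most $H_1+tp+o(p)$. This is a contradiction.

\emph{Distant components.} Suppose that $\Delta=|\m_2-\m_1|$ satisfies $\Delta/p\to\infty$. Let $\e$ be a unit vector parallel to $\m_2-\m_1$, let $w=\sqrt{L/\beta}$, and let $A_g=\{\x:|\e'(\x-\m_g)|\le w\}$. Chebyshev's inequality gives $\int_{A_g}q\ge3\beta$. Label the components so that $\sup_{A_2}q\ge\sup_{A_1}q$. By monotone convergence, there is a point $\y\in A_2$ with $\int_{A_1}\min\{q(\x),q(\y)\}\,d\x\ge\beta$. Quasi-concavity and a change of variables give
$$\int_{(1-t)A_1+t\y}q\ge(1-t)^p\beta,\qquad0\le t<1.$$
Any point $\z$ of the slab $(1-t)A_1+t\y$ satisfies $|\e'(\z-\m_1)-t\,\e'(\y-\m_1)|\le w$. Because $|\e'(\y-\m_1)|\ge\Delta-w$, a given point lies in the slab only for a set of $t$ of length at most $2w/(\Delta-w)$. Integrating over $t$ gives $\beta/(p+1)\le2w/(\Delta-w)$. Thus $\Delta=O(p)$, which is again a contradiction.
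\end{proof}

\section{Splitting a Multiple Scaled Distribution}\label{app:split}

Part (ii) of Theorem~\ref{thm:split} uses the soft covering argument of \cite{wyner75}, in the form given by \cite{cuff13}. Part (i) adapts the change of measure method of \cite{tyagi20}. Convexity enters through (F5), after each component has been cut into level sets.

\begin{lemma}\label{lem:limit}
Let $\Lambda_n$ and $\Lambda_n^\circ$ be random probability measures on $\R$, with $\Lambda_n^\circ$ log-concave. Suppose that $\E d(\Lambda_n,\Lambda_n^\circ)\to0$, that $\E\Lambda_n\to s$ weakly, and that $\ell=\liminf\E\KL(\Lambda_n\,\|\,s)<\infty$. Then there is a random log-concave density $\Lambda$ with $\E\Lambda=s$ and $\E\KL(\Lambda\,\|\,s)\le\ell$.
\end{lemma}
\begin{proof}
The means $\E\Lambda_n$ are tight, so the laws of the $\Lambda_n$ are tight for the weak topology. Pass to a subsequence that attains $\ell$ and converges in distribution to some $\Lambda$. Then $\E\Lambda=s$, and $\Lambda_n^\circ$ has the same limit. By (F5), $\Lambda$ is almost surely log-concave or a point mass. Lower semicontinuity of the divergence gives $\E\KL(\Lambda\,\|\,s)\le\ell$, which also excludes point masses.
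\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Lemma~\ref{lem:limit} shows that $\cI(s)$ is attained when it is finite. Hence $\cI(s)=0$ if and only if $s$ has a log-concave version. By affine invariance, we may assume that $\Gam=\I$ and that each $f_{(j)}$ equals one of the $s_i$.

(ii) Here $\cI<\infty$. Choose independent optimal random densities for the $p$ factors, and let $\Lambda$ be their product. It is log-concave and has mean $f$. If $\X$ is drawn from $\Lambda$, the law of large numbers gives $\log\{\Lambda(\X)/f(\X)\}=p\cI+o_P(p)$. Put $M=\exp\{p(\cI+\varepsilon)\}$, with $\varepsilon>0$ so small that $M/k\to0$. Let $q$ be the average of $k$ independent copies of $\Lambda$. At almost every point, the variance of $\Lambda1_{\{\Lambda\le Mf\}}$ is at most $Mf^2$. Therefore,
$$\E\int|q-f|\le2\Pr\{\Lambda(\X)>Mf(\X)\}+\sqrt{M/k}\to0.$$

(i) Choose a finite $\kappa<\cI$ with $\log k\le\kappa p$ for large $p$. Suppose that, along a subsequence, $\ov(f,q)\ge\beta>0$ for $q=\sum_{g=1}^kq_g\in\cQ_k$, where the mixing proportions are absorbed into the $q_g$. Put $N=p^2$. For integers $|l|\le N$, let $K_{gl}=\{q_g\ge2^l\}$. Define a measure $Q$ on pairs $(\x,(g,l))$ by the density $2^{l-1}1_{K_{gl}}(\x)$. Its $\x$-marginal $\tilde q$ satisfies
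$$\tfrac14\min(q,2^N)-k2^{-N}\le\tilde q\le q.$$
In particular, $Q$ has mass at most one. Because $\int f|\log f|=O(p)$, the set $\{2^{-N/2}\le f\le2^N\}$ has $f$-probability tending to one. On this set, $\min(\tilde q,f)\ge\min(q,f)/4-k2^{-N/2}f$. Hence $m=\int\min(\tilde q,f)\ge\beta/5$ for large $p$.

Draw $\X$ from the density $\min(\tilde q,f)/m$, and then draw $Z=(g,l)$ from its conditional law under $Q$. The joint law $P$ satisfies $P\le Q/m$, and $P_\X\le f/m$. Under the normalization of $Q$, the law of $\X$ given $Z$ is the uniform law $Q_Z$ on the convex set $K_Z$. The chain rule for divergence gives
\begin{gather*}
\E\KL(P_{\X\mid Z}\,\|\,Q_Z)\le\log(1/m),\qquad\KL(P_\X\,\|\,f)\le\log(1/m),\\
\E\KL(P_{\X\mid Z}\,\|\,f)\le\log\{k(2N+1)\}+\log(1/m).
\end{gather*}
The last bound holds because the mutual information of $\X$ and $Z$ is at most the logarithm of the number of values of $Z$.

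Let $\Lambda_j$ be the conditional law of $X_j$ given $(Z,X_1,\ldots,X_{j-1})$ under $P$. Let $\Lambda_j^\circ$ be the corresponding conditional law under $Q_Z$, evaluated at the same values. It is log-concave by (F5). Applying the chain rule over coordinates, and using the product form of $f$, we obtain
\begin{gather*}
\sum_j\E\KL(\Lambda_j\,\|\,\Lambda_j^\circ)=O(1),\qquad\sum_j\KL(\E\Lambda_j\,\|\,f_{(j)})=O(1),\\
\sum_j\E\KL(\Lambda_j\,\|\,f_{(j)})\le\kappa p+o(p).
\end{gather*}
Let $j_i$ be uniform on the coordinates of type $i$, independently of $(\X,Z)$. By the first two bounds and Pinsker's inequality, $\E d(\Lambda_{j_i},\Lambda_{j_i}^\circ)\to0$ and $\E\Lambda_{j_i}\to s_i$. Lemma~\ref{lem:limit} gives $\liminf\E\KL(\Lambda_{j_i}\,\|\,s_i)\ge\cI(s_i)$. The third bound now gives $\kappa\ge\sum_ia_i\cI(s_i)=\cI$, which is a contradiction.
\end{proof}

\end{document}
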